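\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}

\title{Fixed-time consensus of double integrators under directed topologies:\\ A short proof by bounding the input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Liu, Zhao, Ren and Chen: if the topology has a directed spanning tree, their motion-planning algorithm brings double-integrator agents to consensus at any pre-assigned settling time. The input is taken to be zero from that time on. The proof shows that the input is bounded. The state is then continuous at the settling time, and its value there can be read off from the samples. No eigenvalues are used, and no position or velocity is estimated between sampling instants. The same argument covers switching topologies, periodic or not, provided that for some fixed $m$ every $m$ consecutive sampled graphs jointly have a directed spanning tree. An exactly solvable example shows that convergence of the samples alone would not suffice.
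\end{abstract}

\section{Introduction}

Many coordination tasks for networked vehicles and sensors reduce to consensus, in which agents must agree on a common state while each hears only from its neighbors. The asymptotic theory is well developed \cite{JLM,OM,RB,Moreau,CMA}. In discrete time it rests on products of stochastic matrices, whose exponential convergence under suitable connectivity conditions is classical; see \cite{Seneta} and the recent account in \cite{OfirMorse}.

Tasks with a deadline call for more. Finite-time consensus was obtained for single integrators in \cite{Cortes} and for double integrators in \cite{LDL}. In \cite{Zuo}, the settling time of a second-order network was bounded independently of the initial states. In \cite{WSHK}, it was prescribed by means of a time-varying gain.

Liu, Zhao, Ren and Chen \cite{LZRC} met the deadline by performing infinitely many planned maneuvers whose durations add up to the settling time $T_s$. Their main result, \cite[Theorem~1]{LZRC}, states that double integrators then reach consensus at $T_s$ on any fixed graph with a directed spanning tree, and it identifies the common trajectory. Their Theorem~2 treats periodic switching. The method was extended to controllable linear systems in \cite{ZLC}, developed in \cite{LZRC18,ZLWRC}, and adapted to distributed optimization in \cite{ZLWW}.

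The proof in \cite{LZRC} first obtains consensus of the samples from two cited results, one on the Laplacian spectrum and one on powers of stochastic matrices. It then computes the velocities and positions inside each sampling interval and estimates their pairwise differences. The proof in \cite{ZLC} uses the same two results and also estimates the disagreement between samples. These two preprints are the basis of comparison here; we have not examined the proofs in the journal papers \cite{LZRC18,ZLWRC}.

This paper simplifies the analysis in three respects. First, the estimates between samples are removed. The input factors into an exponentially small matrix and a polynomially large vector, so it is bounded, and continuity of the state does the rest. Second, the two spectral results are replaced by an elementary averaging argument, which is classical and is proved here in a few lines. Third, switching needs no further analysis of the dynamics. Periodicity can even be dropped, as long as every window of a fixed number of sampled graphs jointly has a directed spanning tree.

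Section~\ref{sec2} fixes the notation. Section~\ref{sec3} proves the main theorem, and Section~\ref{sec4} treats switching. Section~\ref{sec5} works out an example, and Section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

The agents are the nodes $\mathcal V=\{1,\dots,N\}$, $N\ge2$, of a directed graph without self-loops. An edge from $j$ to $i$ means that $i$ receives information from $j$, and then $j$ is a neighbor of $i$. A graph has a directed spanning tree with root $r$ exactly when every node can be reached from $r$ along a directed path. A union of graphs on $\mathcal V$ is formed by uniting their edge sets.

A probability vector has nonnegative entries with sum one. A square matrix is stochastic if its rows are probability vectors. The all-ones column is $\one$, and $\|\cdot\|$ denotes the maximum norm of a column vector or the maximum absolute row sum of a matrix.

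Let $\mathcal G_k$ be the graph at the $k$th sampling instant, $k\ge0$, and let $\mathcal N_i(k)$ be the set of neighbors of $i$ in $\mathcal G_k$. Define the stochastic matrices $P_k$ and $\Phi_k$ by
\[
(P_kz)_i=\frac{z_i+\sum_{j\in\mathcal N_i(k)}z_j}{|\mathcal N_i(k)|+1},
\qquad \Phi_0=I,\qquad \Phi_{k+1}=P_k\Phi_k .
\]
The entry $(P_k)_{ij}$ is at least $1/N$ if $j=i$ or $j\in\mathcal N_i(k)$, and is zero otherwise. In terms of the Laplacian $\mathcal L_k$ and the diagonal in-degree matrix $D_k$, one has $P_k=I-(D_k+I)^{-1}\mathcal L_k$, which is the form used in \cite{LZRC}.

\section{Fixed-time consensus over a fixed directed topology}\label{sec3}

The agents obey
\begin{equation}\label{sys}
\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad i\in\mathcal V,
\end{equation}
with position $x_i$, velocity $v_i$ and input $u_i$ in $\mathbb R^n$.

\begin{definition}[fixed-time consensus]\label{def}
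Let $T_s>0$ be given. System \eqref{sys} reaches fixed-time consensus at $T_s$ if, from every initial state, all differences $x_i(t)-x_j(t)$ and $v_i(t)-v_j(t)$ tend to zero as $t\to T_s$ and vanish for $t\ge T_s$.
\end{definition}

The algorithm of \cite{LZRC} samples at the instants
\[
t_0=0,\qquad t_{k+1}=t_k+h_k,\qquad h_k=\frac{6T_s}{\pi^2(k+1)^2},
\]
which increase to $T_s$. For $t_k\le t<t_{k+1}$ it applies
\begin{equation}\label{alg}
\begin{aligned}
u_i(t)={}&-\frac{6(t_{k+1}+t_k-2t)}{h_k^3\,(|\mathcal N_i(k)|+1)}\sum_{j\in\mathcal N_i(k)}\big(x_i(t_k)-x_j(t_k)\big)\\
&-\frac{2(2t_{k+1}+t_k-3t)}{h_k^2\,(|\mathcal N_i(k)|+1)}\sum_{j\in\mathcal N_i(k)}\big(v_i(t_k)-v_j(t_k)\big).
\end{aligned}
\end{equation}
For $t\ge T_s$ we set $u_i(t)=0$ throughout the paper.

\begin{remark}
Formula \eqref{alg} determines the motion on $[0,T_s)$, one interval at a time. That this motion extends continuously to $T_s$ is part of what is proved below. The zero input after $T_s$ is left implicit in \cite{LZRC}; it is forced by the constant final velocity asserted there.
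\end{remark}

\begin{assumption}\label{fixed}
All $\mathcal G_k$ equal one graph, which has a directed spanning tree. In this case we write $P_k=P$.
\end{assumption}

One lemma is needed. Its proof is the classical positive-column argument of Markov and Doeblin (see \cite{Seneta}), phrased with shrinking convex hulls as in \cite{Moreau}.

\begin{lemma}\label{avg}
Suppose that, for some integer $q\ge1$ and some $\delta\in(0,1)$, every product $P_{k+q-1}\cdots P_k$ has a column whose entries are all at least $\delta$. Then there are a probability vector $\xi$ and a number $\rho\in(0,1)$ such that
\begin{equation}\label{rate}
\Phi_k=\one\xi^T+O(\rho^k).
\end{equation}
\end{lemma}

\begin{proof}
Let $K_k$ be the convex hull of the rows of $\Phi_k$. The rows of $\Phi_{k+1}$ are averages of those of $\Phi_k$, so the compact sets $K_k$ decrease and share a probability vector $\xi^T$. If column $r$ of $P_{k+q-1}\cdots P_k$ is bounded below by $\delta$, and $w$ is row $r$ of $\Phi_k$, then every row of $\Phi_{k+q}$ lies in the convex set $\delta w+(1-\delta)K_k$. Hence $\operatorname{diam}K_{k+q}\le(1-\delta)\operatorname{diam}K_k$. Measuring diameters in the $\ell^1$ norm gives
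\[
\|\Phi_k-\one\xi^T\|\le\operatorname{diam}K_k\le2(1-\delta)^{\lfloor k/q\rfloor}.\qedhere
\]
\end{proof}

The next statement is \cite[Theorem~1]{LZRC}, with an added conclusion about the input.

\begin{theorem}\label{main}
Under Assumption~\ref{fixed}, for every $T_s>0$, algorithm \eqref{alg} brings system \eqref{sys} to fixed-time consensus at $T_s$. For all $i\in\mathcal V$ and $t\ge T_s$,
\begin{equation}\label{final}
x_i(t)=\sum_{j=1}^N\xi_j\big(x_j(0)+t\,v_j(0)\big),\qquad
v_i(t)=\sum_{j=1}^N\xi_jv_j(0),
\end{equation}
where $\xi$ is the unique probability vector with $\xi^TP=\xi^T$. Moreover, the inputs are bounded and tend to zero as $t\to T_s$.
\end{theorem}

\begin{proof}
The coordinates decouple, so take $n=1$ and collect the agents' variables into $x,v,u\in\mathbb R^N$.

\emph{Step 1: the graph.} Every node can be reached from the root $r$ in exactly $N$ moves, each of which follows an edge or stays in place. Each move corresponds to an entry of $P$ that is at least $1/N$. Thus column $r$ of $P^N$ is bounded below by $N^{-N}$, and Lemma~\ref{avg} gives \eqref{rate} for $\Phi_k=P^k$. Letting $k\to\infty$ in $P^kP=P^{k+1}$ gives $\xi^TP=\xi^T$. Any probability vector $\eta$ with $\eta^TP=\eta^T$ satisfies $\eta^T=\eta^TP^k\to\xi^T$, so $\eta=\xi$.

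\emph{Step 2: the samples.} On $[t_k,t_{k+1})$ put $s=(t_{k+1}-t)/h_k\in(0,1]$. Then \eqref{alg} reads
\begin{equation}\label{u}
u=(P_k-I)\left[\frac{12s-6}{h_k^2}\,x(t_k)+\frac{6s-2}{h_k}\,v(t_k)\right].
\end{equation}
The integrals of $12s-6$ and $6s-2$ over $[0,1]$ are $0$ and $1$. After multiplication by $s$, both integrals are $1$. Therefore
\begin{align*}
v(t_{k+1})&=v(t_k)+h_k\int_0^1u\,ds=P_kv(t_k),\\
x(t_{k+1})&=x(t_k)+h_kv(t_k)+h_k^2\int_0^1su\,ds=P_k\big(x(t_k)+h_kv(t_k)\big),
\end{align*}
and by induction
\begin{equation}\label{samples}
x(t_k)=\Phi_k\big(x(0)+t_kv(0)\big),\qquad v(t_k)=\Phi_kv(0).
\end{equation}

\emph{Step 3: the input.} Substituting \eqref{samples} into \eqref{u} gives
\begin{equation}\label{factor}
u=(\Phi_{k+1}-\Phi_k)\left[\frac{12s-6}{h_k^2}\big(x(0)+t_kv(0)\big)+\frac{6s-2}{h_k}\,v(0)\right].
\end{equation}
The first factor is $O(\rho^k)$ by \eqref{rate}, and the second is $O((k+1)^4)$, uniformly in $s$. So $u$ is bounded and tends to zero as $t\to T_s$. Its successive integrals $v$ and $x$ are therefore defined and continuous on all of $[0,\infty)$. Letting $k\to\infty$ in \eqref{samples} now gives \eqref{final} at $t=T_s$, and \eqref{final} persists because $u=0$ afterwards. The limits required in Definition~\ref{def} follow from continuity.
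\end{proof}

\begin{remark}
The recursion in Step~2 comes from \cite{LZRC}, where the algorithm is designed to produce it. The comparison of an exponential rate with a polynomial one is also used in \cite{LZRC,ZLC}, inside their estimates of the states between samples. The simplification is to make that comparison on the input \eqref{factor}, after which those estimates are unnecessary. In prescribed-time control, boundedness of the input is usually an additional property of a protocol (see \cite{WSHK}). Here it is the means of proving consensus.
\end{remark}

\section{Fixed-time consensus over switching directed topologies}\label{sec4}

The graph may now change from one sampling instant to the next.

\begin{assumption}\label{switch}
There is an integer $m\ge1$ such that, for every $k\ge0$, the union of $\mathcal G_k,\dots,\mathcal G_{k+m-1}$ has a directed spanning tree.
\end{assumption}

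The hypothesis of \cite[Theorem~2]{LZRC} is this assumption together with $\mathcal G_{k+m}=\mathcal G_k$. Only the positive column in Step~1 has to be found again. We use the known counting argument for compositions of rooted graphs \cite{CMA}.

\begin{lemma}\label{column}
Under Assumption~\ref{switch}, with $q=mN^2$, every product $P_{k+q-1}\cdots P_k$ has a column whose entries are all at least $N^{-q}$.
\end{lemma}

\begin{proof}
Split the $q$ graphs into $N^2$ consecutive blocks of length $m$, and choose a root for the union of each block. Some node $r$ is chosen at least $N$ times. Let $S_l$ be the support of column $r$ of $P_{k+l-1}\cdots P_k$, with $S_0=\{r\}$. Then $S_{l+1}$ consists of $S_l$ and the nodes that have a neighbor in $S_l$ in $\mathcal G_{k+l}$.

If the support is not $\mathcal V$ at the start of a block rooted at $r$, some edge of that block leaves it, so it grows during the block. Hence $S_q=\mathcal V$. Every positive entry of the product is at least $N^{-q}$, since every positive entry of each factor is at least $1/N$.
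\end{proof}

\begin{theorem}\label{second}
Under Assumption~\ref{switch}, for every $T_s>0$, algorithm \eqref{alg} brings system \eqref{sys} to fixed-time consensus at $T_s$. Formula \eqref{final} holds for $t\ge T_s$ with a probability vector $\xi$ that depends only on the sequence of graphs. The inputs are bounded and tend to zero as $t\to T_s$.
\end{theorem}

\begin{proof}
Lemmas~\ref{column} and~\ref{avg} give \eqref{rate}. Steps~2 and~3 above were written for general $P_k$ and use no other property of the graphs.
\end{proof}

\begin{remark}
Both theorems hold, with the same proofs, for any positive interval lengths such that $\sum_kh_k=T_s$ and $1/h_k$ grows at most polynomially in $k$.
\end{remark}

\section{An example}\label{sec5}

Take two scalar agents and a single edge from agent $1$ to agent $2$. Let $x_1(0)=v_1(0)=v_2(0)=0$ and $x_2(0)=1$. Agent $1$ stays at the origin. For any interval lengths, \eqref{samples} gives $x_2(t_k)=2^{-k}$ and $v_2(t_k)=0$. On $[t_k,t_{k+1})$, formula \eqref{u} and one integration give
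\[
u_2=\frac{3(1-2s)}{2^kh_k^2},\qquad v_2=-\frac{3s(1-s)}{2^kh_k}.
\]
With the lengths of Section~\ref{sec3}, the largest speed on this interval is $\pi^2(k+1)^22^{-k}/(8T_s)$. It tends to zero, in agreement with Theorem~\ref{main}.

Now take $h_k=2^{-k-1}T_s$ instead. These lengths also add up to $T_s$, and the sampled states are unchanged. However, the speed at the midpoint of every interval is $3/(2T_s)$, so the velocities do not reach consensus. Thus convergence of the samples is not enough, and the comparison of rates in Step~3 cannot be omitted.

\section{Conclusion}\label{sec6}

The fixed-time consensus theorem of \cite{LZRC}, for a topology with a directed spanning tree, has been proved from three elementary facts: the samples are repeatedly averaged, averaging converges exponentially, and a bounded input produces a continuous state. The same proof applies under nonperiodic switching when every window of a fixed number of sampled graphs jointly has a directed spanning tree. In both cases the input tends to zero at the settling time, although the gains are unbounded.

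\begin{thebibliography}{99}

\bibitem{JLM} A. Jadbabaie, J. Lin and A. S. Morse. Coordination of groups of mobile autonomous agents using nearest neighbor rules. \emph{IEEE Trans. Automat. Control}, 48(6):988--1001, 2003.

\bibitem{OM} R. Olfati-Saber and R. M. Murray. Consensus problems in networks of agents with switching topology and time-delays. \emph{IEEE Trans. Automat. Control}, 49(9):1520--1533, 2004.

\bibitem{RB} W. Ren and R. W. Beard. Consensus seeking in multiagent systems under dynamically changing interaction topologies. \emph{IEEE Trans. Automat. Control}, 50(5):655--661, 2005.

\bibitem{Moreau} L. Moreau. Stability of multiagent systems with time-dependent communication links. \emph{IEEE Trans. Automat. Control}, 50(2):169--182, 2005.

\bibitem{CMA} M. Cao, A. S. Morse and B. D. O. Anderson. Reaching a consensus in a dynamically changing environment: A graphical approach. \emph{SIAM J. Control Optim.}, 47(2):575--600, 2008.

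\bibitem{Seneta} E. Seneta. \emph{Non-negative Matrices and Markov Chains}, 2nd ed. Springer, 1981.

\bibitem{OfirMorse} R. Ofir and A. S. Morse. On determining the convergence rate of an infinite product of stochastic matrices. arXiv:2607.03623, 2026.

\bibitem{Cortes} J. Cort\'es. Finite-time convergent gradient flows with applications to network consensus. \emph{Automatica}, 42(11):1993--2000, 2006.

\bibitem{LDL} S. Li, H. Du and X. Lin. Finite-time consensus algorithm for multi-agent systems with double-integrator dynamics. \emph{Automatica}, 47(8):1706--1712, 2011.

\bibitem{Zuo} Z. Zuo. Nonsingular fixed-time consensus tracking for second-order multi-agent networks. \emph{Automatica}, 54:305--309, 2015.

\bibitem{WSHK} Y. Wang, Y. Song, D. J. Hill and M. Krstic. Prescribed-time consensus and containment control of networked multiagent systems. \emph{IEEE Trans. Cybern.}, 49(4):1138--1147, 2019.

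\bibitem{LZRC} Y. Liu, Y. Zhao, W. Ren and G. Chen. Fixed-time consensus of multiple double-integrator systems under directed topologies: A motion-planning approach. arXiv:1605.09509, 2016.

\bibitem{ZLC} Y. Zhao, Y. Liu and G. Chen. Designing distributed fixed-time consensus protocols for linear multi-agent systems over directed graphs. arXiv:1605.07761, 2016.

\bibitem{LZRC18} Y. Liu, Y. Zhao, W. Ren and G. Chen. Appointed-time consensus: Accurate and practical designs. \emph{Automatica}, 89:425--429, 2018.

\bibitem{ZLWRC} Y. Zhao, Y. Liu, G. Wen, W. Ren and G. Chen. Designing distributed specified-time consensus protocols for linear multiagent systems over directed graphs. \emph{IEEE Trans. Automat. Control}, 64(7):2945--2952, 2019.

\bibitem{ZLWW} J. Zhou, Y. Lv, C. Wen and G. Wen. Solving specified-time distributed optimization problem via sampled-data-based algorithm. arXiv:2106.11684, 2021.

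\end{thebibliography}

\end{document}
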